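# How Data-Dependent Fractal Dimensions Depend on the Surrogate Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupuis, Deligiannidis and Şimşekli bound the generalization error by the box-counting dimension of the hypothesis set in a pseudo-metric built from the losses on the sample. Their theory allows any bounded continuous loss, and in classification the dimension must be computed with a surrogate. We ask how much the dimension depends on this choice. We prove that, as the loss runs over its increasing reparametrizations, the dimension fills exactly an interval with *integer* endpoints, and we identify both endpoints. The upper one is the largest number of data points that rank the hypotheses independently. The main tool is a common extension of the Sauer–Shelah lemma and the Marcus–Tardos theorem: if no $k+1$ coordinates of a set $A\subset[m]^n$ are shattered at $r$ ordered levels, then $|A|\le (2n)^{O_{r,k}(1)}(r-1)^n m^k$. This is optimal up to the polynomial factor in $n$.

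## 1. Introduction

Let $\ell(w,z)\in[0,1]$ be the loss of a parameter $w\in\mathbb R^d$ on a data point $z\in\mathcal Z$, and let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. With $\mathcal R$ and $\hat{\mathcal R}_S$ the population and empirical risks, the worst-case generalization error over a hypothesis set $\mathcal W$ is
$$\mathcal G(S)=\sup_{w\in\mathcal W}\big(\mathcal R(w)-\hat{\mathcal R}_S(w)\big).$$
For Lipschitz losses, Şimşekli et al. (2020) and Birdal et al. (2021) controlled it by Euclidean fractal dimensions of $\mathcal W$. Dupuis et al. (2023) removed the Lipschitz condition by using the upper box-counting dimension $d(S)$ of $\mathcal W$ in the pseudo-metric
$$\rho_S(w,w')=\frac1n\sum_{i=1}^n|\ell(w,z_i)-\ell(w',z_i)|.$$
Informally, their result is that, with probability $1-\zeta$,
$$\mathcal G(S)\lesssim\delta+\sqrt{\frac{d(S)\log(1/\delta)+I+\log(1/\zeta)}{n}},\tag{1}$$
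where $I$ is an information term and $\delta$ is below a non-explicit threshold. Later work refined or removed $I$ (Dupuis et al., 2024; Tuci et al., 2025) and tested the predictive value of $d(S)$ (Tan et al., 2024).

The zero-one loss always gives $d(S)=0$, so Dupuis et al. (2023) use the cross-entropy in their classification experiments. Any other continuous, strictly decreasing function of the probability of the correct class has the form $\varphi\circ\ell$ with $\varphi$ increasing. Under all these surrogates, each data point ranks the hypotheses in the same order. Since no Lipschitz condition is imposed, the theory applies to every bounded one. This suggests the following question.

> *For a given hypothesis set and sample, which values does $d(S)$ take as the surrogate varies?*

### 1.1. Contributions

- We determine the set of values (Theorem 3.3). It is an interval $[a(S),b(S)]$ with explicit integer endpoints. For a typical surrogate, in the sense of Baire, the lower box dimension is $a(S)$ and the upper one is $b(S)$.
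- We prove a counting theorem for ordered alphabets (Theorem 3.2), with the optimal exponential base in the sample size and the optimal power of the alphabet size. It lowers the factor $m^{rk}$ given by the multiclass Sauer lemma to $m^k$, and extends the theorem of Klazar and Marcus (2007) from $n=k+1$ to all $n$.
- We deduce covering bounds that hold at every scale, for all surrogates at once (Corollary 3.4). We also show that a Brownian trajectory can have any data-dependent dimension between $1$ and $n$ (Proposition 4.1).

Proofs are in the Appendix.

## 2. Technical Background

### 2.1. Surrogates and their dimensions

Write $[n]=\{1,\dots,n\}$, and let $\pi_T$ be the projection onto the coordinates in $T\subset[n]$. Everything below depends only on the set of loss vectors
$$K=\{(\ell(w,z_i))_{i\le n}:w\in\mathcal W\}\subset[0,1]^n.$$
For a nondecreasing function $\varphi$, put
$$\rho^\varphi(x,y)=\frac1n\sum_{i=1}^n|\varphi(x_i)-\varphi(y_i)|,$$
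and let $N^\varphi_\delta$ be the least number of closed $\rho^\varphi$-balls of radius $\delta$, centered in $K$, that cover $K$. The data-dependent dimensions of $\mathcal W$ for the loss $\varphi\circ\ell$ are
$$\overline d_\varphi=\limsup_{\delta\to0}\frac{\log N_\delta^\varphi}{\log(1/\delta)},\qquad \underline d_\varphi=\liminf_{\delta\to0}\frac{\log N_\delta^\varphi}{\log(1/\delta)}.$$
Thus $d(S)=\overline d_{\mathrm{id}}$. By Theorem 4.1 of Dupuis et al. (2023), $\overline d_\varphi$ is also the persistent homology dimension.

A *surrogate* is an increasing homeomorphism of $[0,1]$. The set $\Phi$ of surrogates is convex, and it is completely metrizable in the uniform topology.

### 2.2. Shattering at several levels

**Definition 2.1.** Let $r\ge2$. A set $A\subset\mathbb R^n$ *$r$-shatters* $T\subset[n]$ if, for each $i\in T$, the line can be partitioned into $r$ intervals so that $\pi_TA$ meets all $r^{|T|}$ product cells. Let $k_r(A)$ be the largest size of such a $T$. We call $A$ *$(r,k)$-free* if it $r$-shatters no set of size $k+1$.

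This configuration is the $r$-grid of Klazar and Marcus (2007). A version with margins is used in list regression by Pabbaraju and Sarmasarkar (2025). The number $k_2$ is the pseudo-dimension, and $k_r$ is nonincreasing in $r$. Freeness is preserved by subsets, by coordinate projections, and by applying a nondecreasing map to each coordinate.

**Definition 2.2.** With $T=\emptyset$ always allowed, set
$$a(S)=\max\{|T|:\pi_T\overline K\text{ has nonempty interior}\},\qquad b(S)=\lim_{r\to\infty}k_r(K).$$

Equivalently, $b(S)$ is the largest size of a set $T$ of data points that *rank the hypotheses independently*. This means that, for every $N$ and all strict total orders $(\prec_i)_{i\in T}$ on $[N]$, there are $w_1,\dots,w_N\in\mathcal W$ whose losses at $z_i$ are ordered by $\prec_i$. Indeed, $N$-shattering realizes all such orders. Conversely, orders on $[r]^T$ that refine the coordinates give $r$-shattering.

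## 3. Main Results

### 3.1. Main assumption

**Assumption 3.1.** The set $\mathcal W$ is nonempty and $\ell$ takes values in $[0,1]$.

The results of this section are deterministic, so $\mathcal W$ may depend on $S$ and on the randomness of the algorithm.

### 3.2. Warm-up: two data points

Let $n=2$. If $K$ is $(r,1)$-free for some $r$, the theorem of Marcus and Tardos (2004) says that $K$ meets $O(m)$ cells of every $m\times m$ grid, however unevenly spaced. A surrogate only changes the spacing, so $\overline d_\varphi\le1$ for all $\varphi$. Otherwise $K$ fills arbitrarily large grids, and a surrogate that stretches these grids gives dimension $2$. The largest attainable dimension therefore cannot lie strictly between $1$ and $2$.

For larger $n$, bounds on pairs of coordinates are insufficient. For an $(r,1)$-free set, combining them by Shearer's inequality gives $O(m^{n/2})$ cells, whereas we need $O(m)$.

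### 3.3. A Sauer–Shelah lemma for ordered alphabets

**Theorem 3.2.** *For all $r\ge2$ and $k\ge0$ there is $C=C(r,k)$ such that, for all $n,m\ge1$, every nonempty $(r,k)$-free set $A\subset[m]^n$ has the following properties.*

1. *It is covered by at most $(2n)^Cm^k$ product sets $V_1\times\dots\times V_n$ with $\sum_i|V_i|\le(2n)^C$.*
2. $|A|\le(2n)^C\,(r-1)^n\,m^k$.
3. $|A|\le(2n)^{C(p+1)}\,m^k$, *where $p=k_2(A)$.*

Part 2 is optimal up to a polynomial factor in $n$, uniformly in $m\ge r$ and $n\ge k$. The standard example is the set of vectors with at most $k$ coordinates outside $[r-1]$. It is $(r,k)$-free, because the top cell of a shattering contains only values at least $r$. Its size is at least
$$\binom nk(r-1)^{n-k}(m-r+1)^k.\tag{2}$$

Three boundary cases of part 2 were known: $r=2$ (Haussler and Long, 1995), $m=r$ (Karpovsky and Milman, 1978), and $n=k+1$ (Marcus and Tardos, 2004; Klazar and Marcus, 2007). In general, the Sauer lemma for the list Natarajan dimension (Daniely et al., 2018; Charikar and Pabbaraju, 2023) gives a bound of order $n^k(r-1)^nm^{rk}$.

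Hanneke et al. (2026) proved an exact bound of order (2) under a different hypothesis, a bound on the list DS dimension. Freeness does not imply that hypothesis with the same parameters. For $n=2$ and $k=1$ their bound is below $2rm$, while the best constant for $(r,1)$-free sets is superpolynomial in $r$ (Fox, 2013).

Theorem 3.2 also has an integrality consequence. The largest number of cells that a fixed nonempty set $K\subset\mathbb R^n$ meets in an $m\times\dots\times m$ grid is $\Theta(m^b)$, where $b=\lim_r k_r(K)$. So *the subgraphs of any real-valued class on a finite domain have integer VC density*. General set systems can have any real density at least $1$ (Assouad, 1983).

### 3.4. The range of the dimension

**Theorem 3.3.** *Write $a=a(S)$ and $b=b(S)$.*

1. *Every $\varphi\in\Phi$ satisfies $a\le\underline d_\varphi\le\overline d_\varphi\le b$.*
2. *For every $\theta\in[a,b]$, the sets $\{\varphi:\overline d_\varphi=\theta\}$ and $\{\varphi:\underline d_\varphi=\theta\}$ are dense in $\Phi$.*
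3. *The set $\{\varphi:\underline d_\varphi=a,\ \overline d_\varphi=b\}$ is residual in $\Phi$.*

The dimension is therefore independent of the surrogate exactly when $a=b$, and it is then an integer. A fractional value can always be moved in both directions. For example, if $d(S)=2.01$, then three data points rank the hypotheses independently, and surrogates realize every dimension in $[2,3]$.

In part 2 the surrogate depends on the sample. However, if $\mathcal Z$ is countable and $\mathcal W$ is a function of $S$, we can intersect the residual sets of part 3. One typical surrogate, fixed in advance, then gives the integers $a(S)$ and $b(S)$ for every sample.

The closest results concern other families of maps. Pontrjagin and Schnirelmann (1932) showed that minimizing the lower box dimension of a compact metrizable space over all compatible metrics gives its topological dimension. Balka et al. (2013) computed the dimensions of typical continuous images. Kovalev (2026) used singular functions to show that the infimum of the Hausdorff dimension over bi-Hölder changes of metric is an integer, for spaces of finite upper box dimension. Our maps apply one monotone function to every coordinate. This restriction creates a combinatorial obstruction to *raising* the dimension, which Theorem 3.2 identifies.

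### 3.5. Consequences for generalization bounds

Replacing $\ell$ by $\varphi\circ\ell$ changes $\mathcal G(S)$ by at most $2\|\varphi-\mathrm{id}\|_\infty$. By Theorem 3.3, the dimension in (1) can thus be placed anywhere in $[a,b]$ while all rankings are preserved and $\mathcal G(S)$ moves arbitrarily little. This is consistent with (1), because the threshold on $\delta$ depends on the surrogate. The next estimate needs no threshold.

**Corollary 3.4.** *Let $r\ge2$, $k=k_r(K)$ and $p=k_2(K)$. For every nondecreasing $\varphi:[0,1]\to[0,1]$ and every $\delta\in(0,1)$,*
$$\log N^\varphi_\delta\le k\log(2/\delta)+C\log(2n)+\min\{n\log(r-1),\,Cp\log(2n)\},$$
*where $C=C(r,k)$.*

For large $r$ the leading coefficient is $b(S)$, the smallest one valid for all surrogates. The classical pseudo-dimension bound has the coefficient $p\ge b(S)$. The gain concerns the regime $\delta\to0$ in which the dimension is defined; we do not claim a better statistical rate at $\delta\approx n^{-1/2}$.

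## 4. Examples

Every pair of integers $0\le a\le b\le n$ occurs: take $K=[0,1]^a\times\mathcal C^{b-a}\times\{0\}^{n-b}$, with $\mathcal C$ the Cantor set. Two familiar kinds of hypothesis set behave very differently.

**Proposition 4.1.**

1. *If $K$ is semialgebraic of dimension $q$, then $a(S)=b(S)=q$.*
2. *Fix $S$ with $n\ge2$. Suppose that the functions $\ell(\cdot,z_i)$ are $C^1$, with linearly independent gradients at $w_0$. If $\mathcal W$ is the path on $[0,1]$ of a Brownian motion started at $w_0$, then almost surely $a(S)=1$ and $b(S)=n$.*

Part 1 covers a ReLU network with the rescaled squared loss and weights ranging over a ball. In part 2, a model of noisy overparameterized training, the smooth loss gives $d(S)\le2$. Surrogates arbitrarily close to it give every value in $[1,n]$.

## 5. Conclusion

Given the loss up to an increasing change of scale, the data-dependent dimension is determined exactly up to an interval with integer endpoints. Bi-Lipschitz changes leave the dimension fixed, so this freedom comes with dropping regularity conditions on the loss.

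Two questions remain. We do not know whether the polynomial factor in part 2 of Theorem 3.2 can be reduced to $O(n^k)$, which would match (2). We also have not determined which pairs $(\underline d_\varphi,\overline d_\varphi)$ occur together.

---

# Appendix

Section A collects two standard tools. Section B contains the proofs.

## A. Additional technical background

### A.1. A first counting bound

The following lemma is the usual induction on fibers, as in Haussler and Long (1995) and Daniely et al. (2018).

**Lemma A.1.** *If $A\subset\mathbb R^n$ is $(r,k)$-free and each coordinate takes at most $L$ values on $A$, then $|A|\le(r-1)^n(1+nL^{r-1})^k$.*

*Proof.* We use induction on $n$; the case $n=0$ is trivial. For values $\tau_1<\dots<\tau_{r-1}$ of the last coordinate, let $A_\tau\subset\mathbb R^{n-1}$ consist of the points whose fiber in $A$ meets each of
$$(-\infty,\tau_1],\ (\tau_1,\tau_2],\ \dots,\ (\tau_{r-1},\infty).$$
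A fiber $v_1<\dots<v_h$ qualifies for the tuples $(v_l,\dots,v_{l+r-2})$ with $1\le l\le h-r+1$. Hence
$$|A|\le(r-1)|\pi_{[n-1]}A|+\sum_\tau|A_\tau|.$$
If $A_\tau$ $r$-shatters $T$, then $A$ $r$-shatters $T\cup\{n\}$. For $k=0$ all $A_\tau$ are therefore empty, and we are done. For $k\ge1$ they are $(r,k-1)$-free. With $Y=1+(n-1)L^{r-1}$, induction gives
$$|A|\le(r-1)^nY^{k-1}(Y+L^{r-1})\le(r-1)^n(1+nL^{r-1})^k.\qquad\square$$

### A.2. Separation numbers

For $m\ge2$ and $\theta>0$, define
$$e_m(\varphi)=\sup_{x^1,\dots,x^m\in K}\ \min_{i\ne j}\rho^\varphi(x^i,x^j),\qquad f_m(\varphi)=m^{1/\theta}e_m(\varphi).$$
These are continuous in $\varphi$, since $|\rho^\varphi-\rho^\psi|\le2\|\varphi-\psi\|_\infty$. The comparison of packings and coverings gives $N^\varphi_\delta\ge m$ for $\delta<e_m/2$, and $N^\varphi_\delta<m$ for $\delta\ge e_m$. Consequently,
$$\begin{aligned}\overline d_\varphi<\theta&\Rightarrow f_m(\varphi)\to0,&\overline d_\varphi>\theta&\Rightarrow\limsup f_m(\varphi)=\infty,\\ \underline d_\varphi>\theta&\Rightarrow f_m(\varphi)\to\infty,&\underline d_\varphi<\theta&\Rightarrow\liminf f_m(\varphi)=0.\end{aligned}\tag{3}$$

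## B. Postponed proofs

### B.1. Proof of Theorem 3.2

We use the contraction into blocks and the pigeonhole argument of Marcus and Tardos. Applied directly to $|A|$, that recursion needs blocks of length exponential in $n$ and loses the base $r-1$. We apply it to the number of small product sets needed to cover $A$, and count points only at the end.

Identify $x\in[m]^n$ with the set $\{(i,x_i):i\in[n]\}$. A *container* is a set $V\subset[n]\times[m]$, and it *holds* $x$ if $x\subset V$. The points it holds form a product set with $\sum_i|V_i|=|V|$. A *face* of $A$ is a subset of a point of $A$. The number of faces with at most $s$ elements is
$$F_s(A)=\sum_{|R|\le s}|\pi_RA|,$$
and this sum has at most $(2n)^s$ terms.

**Lemma B.1.** *If $s\ge1$ and $F_s(A)\le F$, then $A$ is covered by at most $F$ containers of size at most $2sF^{1/s}$.*

*Proof.* Let $A'\subset A$ be the set of points not yet covered, and suppose it is nonempty. For a face $\sigma$ of $A'$, let $V(\sigma)$ be the union of the points of $A'$ containing $\sigma$.

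Suppose that $|V(\sigma)\setminus\sigma|>sF^{1/s}$ for every face with $|\sigma|<s$. Extending the empty face one element at a time then gives more than $s^sF$ ordered faces of size $s$. This means more than $F$ faces, a contradiction.

So some face with $|\sigma|<s$ has $|V(\sigma)|\le s+sF^{1/s}\le2sF^{1/s}$. Add $V(\sigma)$ to the cover, remove all points containing $\sigma$, and repeat. No face is used twice. $\square$

**Lemma B.2.** *Let $k\ge1$ and $D=2rk$. There is an integer $C_0=C_0(r,k)\ge1$ with the following property. If an $(r,k)$-free set is held by a container of size at most $L$, where $L\ge1$, then it is covered by at most $L^D$ containers of size at most $P:=(2n)^{C_0}$.*

*Proof.* Put $s=4rk$ and $c=(r-1)^s(1+s)^k$. Choose $C_0$ so that $P\ge\max\{c(2n)^s,(2s)^4\}$ for all $n$. There is nothing to prove if $L\le P$. If $L>P$, Lemma A.1 applied to the projections gives
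$$F_s\le c(2n)^sL^{(r-1)k}\le L^{rk}.$$
By Lemma B.1, the set is covered by at most $L^{rk}$ containers of size at most $2sL^{1/4}\le L^{1/2}$. Repeat inside each of them until the size bound is at most $P$. The total number of containers is at most $L^{rk(1+1/2+1/4+\cdots)}=L^D$. $\square$

*Proof of Theorem 3.2.* After enlarging $C$, parts 2 and 3 follow from part 1. To see this, apply Lemma A.1 to the points of $A$ in each container, with parameters $(r,k)$ and $(2,p)$ respectively.

We prove part 1 by induction on $k$. If $k=0$, each coordinate takes at most $r-1$ values, so one container suffices. Let $k\ge1$. If $n\le k$, the points themselves are suitable containers, so assume $n>k$.

**Step 1: parameters.** Take $P$ and $D$ from Lemma B.2, and set $s=2kD$ and $s'=s+\binom sk$. By part 2 for $k-1$, there is $c_1=c_1(r,k)\ge1$ such that
$$|B|\le c_1t^{k-1}\quad\text{for every $t$ and every $(r,k-1)$-free }B\subset[t]^{n'}\text{ with }n'\le s.\tag{4}$$
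Define
$$Q=c_1(2n)^s(P+1)^{s'},\qquad t=\lceil2(2s)^DQ^2\rceil^2,\qquad H=n^k(nrt^{rk})^D.$$
All three are $(2n)^{O_{r,k}(1)}$. Let $G(m)$ be the least number such that every $(r,k)$-free subset of $[m]^n$ can be covered by that many containers of size at most $P$. We will show that
$$G(tm)\le\tfrac12t^kG(m)+Hm^k.\tag{5}$$

Let $A\subset[tm]^n$ be $(r,k)$-free, and write $\bar x_i=\lceil x_i/t\rceil$. The contracted set $\bar A=\{\bar x:x\in A\}\subset[m]^n$ is also $(r,k)$-free.

**Step 2: heavy values.** Let $|T|=k$, $u\in[m]^T$ and $j\notin T$. Call $v\in[m]$ *heavy for $(T,u,j)$* if the set
$$A(T,u,j,v)=\{x\in A:\bar x_T=u,\ \bar x_j=v\}$$
$r$-shatters $T$.

On this set, each coordinate $i\in T$ lies in a block of $t$ values that depends only on $u_i$. There are at most $t^{(r-1)k}$ ways to cut each of these $k$ blocks into $r$ nonempty intervals. If $r$ heavy values used the same cuts, then separating their blocks in coordinate $j$ would show that $A$ $r$-shatters $T\cup\{j\}$. Hence at most $(r-1)t^{(r-1)k}$ values are heavy for $(T,u,j)$.

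**Step 3: heavy points.** Call $x\in A$ *heavy* if there is a $k$-set $T$ such that $\bar x_j$ is heavy for $(T,\bar x_T,j)$ for *every* $j\notin T$. Call $x$ *light* otherwise.

By Step 2, the heavy points associated with a given pair $(T,\bar x_T)$ are held by one container of size at most
$$kt+(n-k)(r-1)t^{(r-1)k+1}\le nrt^{rk}.$$
There are at most $n^km^k$ such pairs. By Lemma B.2, all heavy points are covered by at most $Hm^k$ containers of size at most $P$.

**Step 4: light points.** Cover $\bar A$ by at most $G(m)$ containers of size at most $P$. Fix one of them, $V$, and let $A_V$ be the set of light points $x$ with $\bar x\subset V$. We bound the number of small faces of $A_V$.

Fix $R\subset[n]$ with $|R|\le s$. For $x\in A_V$ and each $k$-set $T\subset R$, choose $j=j(x,T)\notin T$ such that $\bar x_j$ is not heavy for $(T,\bar x_T,j)$. Let $\sigma(x)$ be the restriction of $\bar x$ to $R$ and these chosen coordinates. It is a subset of $V$ with at most $s'$ elements, so it takes at most $(P+1)^{s'}$ values.

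Let $A'$ be a class of points of $A_V$ with the same $\sigma(x)$, and fix $y\in A'$. For each $k$-set $T\subset R$, with $j=j(y,T)$, we have
$$A'\subset A(T,\bar y_T,j,\bar y_j).$$
So $A'$ does not $r$-shatter $T$. Thus $\pi_RA'$ is $(r,k-1)$-free, and it lies in a translate of $[t]^R$. By (4), it has at most $c_1t^{k-1}$ points. Summing over the classes and over $R$ gives
$$F_s(A_V)\le F:=Qt^{k-1}.$$

Now apply Lemma B.1 to $A_V$, and then Lemma B.2 inside each resulting container. The number of containers of size at most $P$ needed to cover $A_V$ is at most
$$F(2sF^{1/s})^D=(2s)^DF^{1+1/(2k)}\le(2s)^DQ^2t^{k-1/2}\le\tfrac12t^k.$$
Together with Step 3, this proves (5).

**Step 5: iteration.** We have $G(1)=1$, since $n\le P$. By (5) and induction, $G(t^i)\le2Ht^{ik}$ for all $i\ge0$. Choosing $m\le t^i<tm$ gives $G(m)\le2Ht^km^k$, which is part 1. $\square$

### B.2. Proof of Corollary 3.4

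Divide $[0,1]$ into $m=\lceil1/\delta\rceil\le2/\delta$ consecutive intervals of length $1/m$. For $x\in K$, record the index of the interval containing each $\varphi(x_i)$. The resulting set $A\subset[m]^n$ is $(r,k)$-free and has $k_2(A)\le p$. Points with the same record are at $\rho^\varphi$-distance at most $\delta$, so $N_\delta^\varphi\le|A|$. Apply parts 2 and 3 of Theorem 3.2. $\square$

### B.3. Proof of Theorem 3.3

For $\varphi\in\Phi$, the closure of the coordinatewise image $\varphi(K)$ has a projection with nonempty interior in $\mathbb R^a$. Box dimensions are unchanged by closure and are not increased by projection, so $\underline d_\varphi\ge a$. Corollary 3.4 with $r$ large gives $\overline d_\varphi\le b$. This proves part 1. We next attain the two endpoints.

**Lemma B.3.** *Some $\varphi_+\in\Phi$ has $\underline d_{\varphi_+}=b$.*

*Proof.* We may assume $b\ge1$. For each $j\ge1$, choose a $2^j$-shattered set $T$ of size $b$, and a set $X_j\subset K$ with one point in each of its $2^{jb}$ cells. In each coordinate of $T$, the values of $X_j$ form $2^j$ consecutive groups separated by nonempty open gaps. Let $\nu_j$ be the average of the uniform probability measures on these $b(2^j-1)$ gaps. Let $\varphi_+\in\Phi$ be the distribution function of
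$$\frac12\,\mathrm{Leb}_{[0,1]}+\frac12\sum_{j\ge1}\frac{\nu_j}{j(j+1)}.$$
Two distinct points of $X_j$ lie on opposite sides of a gap in some coordinate. Their $\rho^{\varphi_+}$-distance is therefore at least $\varepsilon_j=(2nb\,j(j+1)2^j)^{-1}$. So $N^{\varphi_+}_\delta\ge2^{jb}$ whenever $\delta<\varepsilon_j/2$. Since $\log(1/\varepsilon_{j+1})\sim j\log2$, the lower dimension is at least $b$. $\square$

**Lemma B.4.** *Some $\varphi_-\in\Phi$ has $\overline d_{\varphi_-}=a$.*

*Proof.* If $a=n$, take the identity. Otherwise we concentrate the growth of $\varphi_-$ on Cantor sets, built by the method of Mycielski (1964). Call a finite family of disjoint nondegenerate closed intervals *sparse* if, for each $x\in K$, at most $a$ of them contain a coordinate of $x$.

**Step 1: sparse families exist.** Let $J_1,\dots,J_q$ be nonempty open intervals. For $|T|=a+1$ and an injection $\iota:T\to[q]$, the set
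$$\{u\in\mathbb R^q:(u_{\iota(i)})_{i\in T}\in\pi_T\overline K\}$$
is closed and has empty interior. So do the diagonals $\{u_l=u_{l'}\}$, $l\ne l'$. Hence $\prod_lJ_l$ contains a nondegenerate closed box avoiding all these sets. Its sides $I_l\subset J_l$ form a sparse family.

**Step 2: the Cantor measures.** Enumerate the open subintervals of $(0,1)$ with rational endpoints as $U_1,U_2,\dots$. Starting from $\mathcal I_0=\emptyset$, use Step 1 to build sparse families $\mathcal I_j$. The family $\mathcal I_j$ has two *children* in the interior of each member of $\mathcal I_{j-1}$, and one further interval in $U_j$, the *$j$th root*.

Let $\psi_i$ be the distribution function of the probability measure that gives mass $2^{i-j}$ to each level-$j$ descendant of the $i$th root. This measure has no atoms, so $\psi_i$ is continuous.

**Step 3: finite sums have dimension at most $a$.** Fix $h$ and put $\Psi_h=\psi_1+\dots+\psi_h$. For $j\ge h$, call a member of $\mathcal I_j$ *active* if it is one of the first $h$ roots or descends from one.

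Let $\mathcal P_h$ be the partition of $[0,1]$ into the active intervals of level $h$ and the components of their complement. Obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by cutting each active interval into its two children and the three remaining pieces. On each piece of $\mathcal P_j$, the function $\Psi_h$ varies by at most $2^{h-j}$.

For $x\in K$, let $E_j(x)$ be the set of pairs $(i,i')\in[n]^2$, including $i=i'$, such that $x_i$ and $x_{i'}$ lie in the same active interval of level $j$. These sets decrease with $j$, so they change at most $n^2$ times.

Given the cell of $x$ in $\mathcal P_j^n$, there are at most $5^n$ choices for its cell in $\mathcal P_{j+1}^n$. If $E_{j+1}(x)=E_j(x)$, then all coordinates in a given active interval enter the same child. By sparseness, there are then at most $2^a$ choices. Summing over the possible sets of change times, we see that $K$ meets at most
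$$|\mathcal P_h|^n\,(j+1)^{n^2}\,5^{n^3}\,2^{aj}$$
cells of $\mathcal P_j^n$. Therefore $\overline d_{\Psi_h}\le a$.

**Step 4: the infinite sum.** Choose $1>\delta_1>\delta_2>\cdots\to0$ such that $N_\delta^{\Psi_h}\le\delta^{-a-1/h}$ for $\delta\le\delta_h$. The function $\psi=\sum_i2^{-i}\delta_i\psi_i$ is continuous. It is strictly increasing, because it grows on every $U_i$. Moreover,
$$\rho^\psi\le\rho^{\Psi_h}+\delta_{h+1}.$$
For $\delta_{h+1}<\delta\le\delta_h$, this gives $N^\psi_{2\delta}\le\delta^{-a-1/h}$. Take $\varphi_-=\psi/\psi(1)$. $\square$

The dimension is not continuous in $\varphi$ when $a<b$, so intermediate values need a separate argument.

**Lemma B.5.** *Let $g_m:\Phi\to[0,\infty)$ be continuous. Suppose that $g_m\to\infty$ at a dense set of points, and that $g_m\to0$ uniformly on every segment of a convex dense set $\Phi_0$. Then $\{\limsup g_m=\infty\}$ is residual, and $\{1/2\le\limsup g_m\le2\}$ is dense.*

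*Proof.* The first set is the intersection over $M$ of the dense open sets $\bigcup_{m\ge M}\{g_m>M\}$.

For the second, fix $\varphi_0\in\Phi_0$ and choose $M_0$ such that $\varphi_0$ belongs to
$$X_0=\{\varphi\in\Phi_0:g_m(\varphi)<2\text{ for all }m\ge M_0\}.$$
Let $X$ be the closure of $X_0$ in $\Phi$. It is completely metrizable, and $\limsup g_m\le2$ on $X$. We claim that each relatively open set
$$O_M=X\cap\bigcup_{m\ge M}\{g_m>1/2\},\qquad M\ge M_0,$$
is dense in $X$.

Take $\varphi\in X_0$. Since $O_M$ decreases with $M$, we may enlarge $M$ so that $\sup_{m\ge M}g_m(\varphi)<1$. Let $U$ be an arbitrarily small uniform open ball around $\varphi$ on which $g_m<2$ for $M_0\le m<M$. Some point of $U$ has $g_m>1$ for some $m\ge M$. By continuity and density, so does some $\psi\in U\cap\Phi_0$.

On the segment from $\varphi$ to $\psi$, the function $\sup_{m\ge M}g_m$ is continuous, by uniform convergence. It therefore equals $1$ at some point of the segment. That point lies in $U\cap X_0\cap O_M$, which proves the claim.

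By Baire's theorem, $\bigcap_MO_M$ has points arbitrarily close to $\varphi_0$. They satisfy $1/2\le\limsup g_m\le2$. $\square$

*Proof of parts 2 and 3.* Let $\Phi_\pm$ consist of the maps $g\circ\varphi_\pm$, where $g\in\Phi$ is piecewise linear with finitely many pieces. Both sets are convex and dense in $\Phi$. Each such $g$ is bi-Lipschitz, so both dimensions equal $a$ on $\Phi_-$ and $b$ on $\Phi_+$. This settles $\theta\in\{a,b\}$. If $a=b$, part 3 follows from part 1.

Let $a<\theta<b$, and take $f_m$ from Section A.2. Since $b>0$, the set $K$ is infinite, so $f_m>0$ on $\Phi$. On a segment of $\Phi_\pm$, the bi-Lipschitz constants of $g$ are uniformly bounded. By (3), $f_m\to0$ uniformly on segments of $\Phi_-$, and $f_m\to\infty$ uniformly on segments of $\Phi_+$.

Apply Lemma B.5 with $(g_m,\Phi_0)=(f_m,\Phi_-)$. By (3), it gives a dense set on which $\overline d_\varphi=\theta$, and a residual set on which $\overline d_\varphi\ge\theta$.

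Apply it again with $(g_m,\Phi_0)=(1/f_m,\Phi_+)$. This gives a dense set on which $\underline d_\varphi=\theta$, and a residual set on which $\underline d_\varphi\le\theta$.

Part 2 follows. Intersecting the residual sets over rational $\theta\in(a,b)$ proves part 3. $\square$

### B.4. Proof of Proposition 4.1

**Part 1.** A semialgebraic set of dimension $q$ has a projection onto $q$ coordinates with nonempty interior, so $a\ge q$. It also lies in a real variety of dimension $q$. On a fixed such variety, $M$ affine functions realize $O(M^q)$ sign patterns (Basu et al., 1996). An $r$-shattered set of size $b$ yields $r^b$ sign patterns of $b(r-1)$ affine functions. Letting $r\to\infty$ gives $b\le q$. Since $a\le b$, both equal $q$.

**Part 2.** Write $F(w)=(\ell(w,z_i))_{i\le n}$, and let $B$ be the Brownian motion, translated to start at $0$. Fix $r$. Let $E_j$ be the event that the path
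$$j\big(F(w_0+B_{t/j^2})-F(w_0)\big),\qquad0\le t\le1,$$
visits all $r^n$ open unit lattice cubes in $[0,r]^n$.

By Brownian scaling, these paths converge in law to $DF(w_0)B$, which is a nondegenerate Brownian motion in $\mathbb R^n$. Visiting all the cubes is an open condition of positive probability for the limit, so $\liminf_j\mathbb P(E_j)>0$. Hence $E_j$ occurs infinitely often with positive probability. By Blumenthal's zero-one law, that probability is one. Thus, almost surely, $K$ $r$-shatters $[n]$ for every $r$, and $b=n$.

The set $K$ is compact, connected and not a point, so $a\ge1$. A Brownian path in dimension $d\ge2$ almost surely has zero two-dimensional Hausdorff measure (Mörters and Peres, 2010, Chapter 4). The same is true of its locally Lipschitz images. No planar projection of $K$ therefore has interior, and $a=1$. $\square$
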